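# A Short Convergence Proof for a Recommendation System with Sleeping Experts

Claude

*Autonomous unpublished manuscript*

**Abstract—** Truong, Kiyavash and Borkar state that the weighted average update for sleeping experts converges to the best expert if there is only one, and alternates between the best experts otherwise. Their argument cancels two normalizing terms that do not cancel in general. We give a short, complete proof that never sums the normalizers. Its main step is Jensen's inequality, applied to the least accurate member of a group of experts of comparable weight. The proof allows correlated experts, gives exponential convergence, and does not use the law of the iterated logarithm. A separate argument shows that, however many experts tie for best, each of them holds almost all the weight infinitely often.

## I. INTRODUCTION

An online recommendation system rates an object by averaging the votes of experts, and then shifts weight toward those who agreed with the user. Usually only some experts vote, and the others are said to sleep. One would like the weights to single out the most accurate experts all the same. This is the content of Theorem 1 of Truong, Kiyavash and Borkar [1].

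The difficulty is that an awake expert is measured against the current weighted average, while a sleeping expert is not measured at all. The ratio of two weights therefore depends on the other weights, and in general it is not a multiplicative random walk. This paper contributes the following.

- We prove convergence and alternation from two short lemmas. The first shows that, in a stationary regime, the weighted average coincides with the vote of one expert. The second turns this into exponential decay of all inferior weights.
- The argument for ties in [1] treats two best experts. Ours shows that the lead changes infinitely often for any number of them. We also prove the strongest reading of "alternates": every best expert's weight has limit superior 1.

The claim of simplicity needs one qualification. Our proof is not shorter than the argument printed in [1], but that argument rests on a false identity, as we show in Section III. We know of no earlier complete proof.

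Section II reviews earlier work and Section III fixes the model. Section IV proves the theorem. Section V proves the stronger form of alternation, which adds something only when three or more experts tie. Section VI concludes.

## II. RELATED WORKS

The update is the Bayesian rule for specialists of Freund et al. [2]. If nobody sleeps, it is Bayes' rule for a possibly misspecified model. For that case Berk [3] showed that the posterior concentrates on the best parameters and need not converge among them. The theorem for sleeping experts is stated in [1], where it is argued from the law of large numbers and the law of the iterated logarithm. A later paper [4] returns to sleeping experts. As we recall, it studies modified update rules; we were unable to consult it.

Several of our tools are borrowed. Passing from negative drift under all stationary laws to geometric decay of a small moment is the method of average Lyapunov functions, which goes back to Hofbauer. We follow the form given by Benaïm and Schreiber [5, Propositions 3.1 and 3.2], and prove what we need. Our state space is that of conditional probability systems [6], whose descriptions by ratios and by tiers appear in [7]. Treating a sleeping expert as if he had voted the average is a device of Chernov and Vovk [8]. The exponential barrier in Section V is the usual one from exit estimates for diffusions. The steps specific to this problem are Lemmas 1, 3 and 4 and the drift computation in Lemma 2.

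## III. SETTING

The experts are $E=\{1,\dots,N\}$, and $E_t\subseteq E$ is the set awake in round $t$. Expert $i$ predicts $x_t^i\in\{\varepsilon,1-\varepsilon\}$, where $0<\varepsilon<1/2$, and the user reports $y_t\in\{0,1\}$. The *score* $q_t^i$ is $x_t^i$ if $y_t=1$ and $1-x_t^i$ otherwise. It equals $1-\varepsilon$ when the expert is right, which has probability $\mu^i$, and $\varepsilon$ when he is wrong. The scores of sleeping experts are not used.

Write $p(A)=\sum_{i\in A}p^i$. Starting from any strictly positive probability vector $p_0$, the weights evolve by $p_{t+1}^i=p_t^id_t^i$, where

$$
d_t^i=\begin{cases}q_t^i/\hat q_t,& i\in E_t,\\ 1,& i\notin E_t,\end{cases}
\qquad
\hat q_t=\sum_{j\in E_t}\frac{p_t^j}{p_t(E_t)}\,q_t^j. \tag{1}
$$

This is rule (2) of [1]. It preserves the total weight of the awake experts. We assume the following.

- The rounds $(E_t,q_t)$ are i.i.d., and $E_t$ is independent of $q_t$.
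- The law of $E_t$ is invariant under permutations, and $\mathbb P(|E_t|\ge2)>0$.

Scores within a round may be arbitrarily dependent. The setup of [1] mentions only stationarity of $E_t$, but its proofs invoke independence across rounds. Stationarity alone would allow one random pair to stay awake forever while the best expert sleeps. If $|E_t|\le 1$ always, no weight ever moves.

Let $m_i=\mathbb E\ln q^i_t$, which increases strictly with $\mu^i$, and let $m^*=\max_i m_i$. The *best* experts form the set $B=\{i:m_i=m^*\}$, and $S=E\setminus B$. A *leader* is an expert of largest weight.

Two experts are *twins* if their scores agree almost surely. Twins must be excluded from any claim of alternation, since two twins on their own keep their initial weights forever. This is the positive variance implicitly required by the iterated logarithm argument in [1]. If two best experts are not twins, then, being equally accurate, each has a positive probability of being right while the other is wrong.

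**Remark.** Lemma 1 of [1] uses the normalizer $\bar q_t^i$, equal to $\hat q_t$ if $i$ is awake and to 1 otherwise. Its proof infers from symmetry that $\bar q_t^i$ and $\bar q_t^j$ have the same law, and concludes that

$$
t^{-1}\ln(p_t^i/p_t^j)\to\mathbb P(i\in E_0)\,(m_i-m_j).
$$

Take two experts with $m_1>m_2$, each awake independently with probability $1/2$. Their weights move only when both are awake. The limit is therefore $(m_1-m_2)/4$, whereas the formula gives $(m_1-m_2)/2$.

Below, $(A,q)$ is a generic round, $\Delta$ denotes the change over one round, and $\mathbb E_t$ is expectation given the history $\mathcal F_t$ before round $t$. Positive constants $c,C$ may change from line to line and never depend on the weights. We use three textbook facts [9, Ch. 4].

- **(F1)** A martingale with bounded increments converges to a finite limit almost surely on the event that it is bounded above.
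- **(F2)** Events $V_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on the event $\sum_t\mathbb P(V_t\mid\mathcal F_t)=\infty$.
- **(F3)** For $V\in\sigma(\bigcup_t\mathcal F_t)$, we have $\mathbb P(V\mid\mathcal F_t)\to I\{V\}$ almost surely.

## IV. CONVERGENCE OF THE ALGORITHM

Record the weights through their ratios $r^{ij}=p^i/p^j$. Let $\mathcal X$ be the closure of the set of these matrices in the compact space $[0,\infty]^{N\times N}$. The share of expert $i$ in a set $A\ni i$,

$$
w_A^i=\frac{p^i}{p(A)}=\Big(\sum_{j\in A}r^{ji}\Big)^{-1},
$$

extends continuously to $\mathcal X$. Hence so do $\hat q=\sum_{i\in A}w_A^iq^i$, the multipliers $d^i$, and the update $r^{ij}\mapsto r^{ij}d^i/d^j$. The multipliers are bounded away from $0$ and $\infty$. Thus (1) defines a Markov chain on $\mathcal X$ driven by finitely many continuous maps.

At a point of $\mathcal X$, put $i$ and $j$ in the same *tier* if $0<r^{ij}<\infty$, and put $i$ in a higher tier than $j$ if $r^{ij}=\infty$. The tiers form an ordered partition of $E$, which the update never changes. The vector $w_A$ is positive exactly on the members of $A$ in the highest tier that meets $A$.

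For a fixed probability vector $v$, Jensen's inequality gives

$$
\mathbb E\ln\sum_jv^jq^j\ \ge\ \sum_jv^jm_j\ \ge\ m^*-C\,v(S). \tag{2}
$$

The first inequality is strict unless all experts in the support of $v$ are twins.

**Lemma 1.** *Under a stationary law on $\mathcal X$, almost surely, experts in the same tier are twins and receive the same multiplier.*

*Proof.* Conditioning on the ordered partition preserves stationarity, so we may take it to be fixed. Let $T$ be a tier, let $T^+$ be the union of the higher tiers, and let $a$ be a least accurate member of $T$. The function $F=\ln\sum_{j\in T}r^{ja}$ is finite, and

$$
\Delta F=\ln\sum_{j\in T}w_T^j\frac{d^j}{d^a}\ \ge\ \sum_{j\in T}w_T^j\ln\frac{d^j}{d^a}. \tag{3}
$$

Stationarity gives $\mathbb E\,\Delta\min(F,n)=0$ for every $n$. Since $\Delta F$ is bounded, dominated convergence gives $\mathbb E\,\Delta F=0$. Now fix the state and distinguish three kinds of round.

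1. *$A$ meets $T^+$.* Then $\hat q$ is determined by $q$ and $A\cap T^+$. Given these, all members of $T$ are equally likely to be awake. The terms $\ln\hat q$ in $\ln(d^j/d^a)$ therefore cancel in expectation, leaving a nonnegative multiple of $m_j-m_a\ge0$.
2. *$A$ misses $T^+$ and contains $a$.* Then $d^j/d^a$ is $q^j/q^a$ or $\hat q/q^a$, and $\hat q$ is an average of scores from $T$. By (2), $\ln(d^j/d^a)$ has nonnegative mean.
3. *$A$ misses $T^+\cup\{a\}$.* Then $d^a=1=\sum_{j\in T}w_T^jd^j$, so $\Delta F=0$.

As $\mathbb E\,\Delta F=0$, equality must hold in (3) almost surely in rounds of the first two kinds. In these rounds $d^j=d^a$ for all $j\in T$. In particular, $q^j=q^a$ whenever $j$ and $a$ are both awake. That event has positive probability and is independent of $q$, so $j$ and $a$ are twins. It follows that in rounds of the third kind all multipliers in $T$ equal 1. ∎

**Lemma 2.** *Let $i\in B$ and $R_t=p_t(S)/p_t^i$. There are $\lambda,\kappa\in(0,1)$ such that $\mathbb E R_t^\lambda\le C\kappa^tR_0^\lambda$.*

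*Proof.* Assume $S\neq\emptyset$. The increment

$$
\Delta\ln R=\ln\sum_{j\in S}w_S^jd^j-\ln d^i
$$

extends continuously to $\mathcal X$. Let $g(r)$ be its mean at the state $r$.

We first show that $\int g\,d\pi<0$ for every stationary law $\pi$. Again we may fix the tiers. Choose $j\in S$ in the highest tier that meets $S$. Given $A\ne\emptyset$, choose $k\in A$ in the highest tier that meets $A$. By Lemma 1, $\hat q=q^k$ and the increment is $\ln d^j-\ln d^i$. Its mean given $A$ is

$$
I\{j\in A\}(m_j-m_k)+I\{i\in A\}(m_k-m_i).
$$

The second term is at most 0 because $i$ is best. So is the first: if $j$ is awake, then $k$ either shares his tier and is his twin, or lies higher and is best. When both $i$ and $j$ are awake, the sum is $m_j-m_i<0$. This proves the claim.

Next, for some $n$ the continuous function $g_n(r)=\mathbb E[\sum_{t<n}g(r_t)\mid r_0=r]$ is negative throughout $\mathcal X$. Otherwise, for each $n$, start the chain where $g_n\ge0$ and let $\pi_n$ be the average of the laws of $r_0,\dots,r_{n-1}$. One step of the chain changes $\pi_n$ by at most $2/n$ in total variation. Any weak limit point $\pi$ is then stationary and has $\int g\,d\pi\ge0$, a contradiction.

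For this $n$, the variable $X=\ln(R_{t+n}/R_t)$ satisfies $|X|\le C$ and $\mathbb E_tX\le-c$. For small $\lambda>0$,

$$
\mathbb E_te^{\lambda X}\le1-c\lambda+C^2\lambda^2<1.
$$

Iterating over blocks of $n$ rounds proves the lemma. ∎

**Theorem 1.** *The following hold almost surely.*

*(a) The weight $p_t(S)$ tends to 0 exponentially fast. In particular, if $i$ is the only best expert, then $p_t^i\to1$.*

*(b) If there are several best experts, no two of them twins, then $\liminf_tp_t^a=0$ for every $a\in B$. Hence the lead eventually stays within $B$ and changes hands infinitely often.*

*Proof.* (a) By Lemma 2, $\sum_t\kappa^{-t/2}R_t^\lambda$ has finite mean and so is almost surely finite. Also $p_t(S)\le R_t$.

(b) Put $\rho=\min\{1,\max_{i\in B}p(S)/p^i\}$. Then $w_A(S)\le\rho$ for every set $A$ that meets $B$, and Lemma 2 gives

$$
\mathbb E\sum_t\rho_t<\infty. \tag{4}
$$

Let $L=E\setminus\{a\}$ and $U=\ln(p(L)/p^a)$. If $a$ sleeps, then $\Delta U=0$. Otherwise

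$$
\Delta U=\ln\sum_{j\in L}w_L^j\,\hat qd^j-\ln q^a. \tag{5}
$$

Each $\hat qd^j$ is $q^j$ or $\hat q$, so the sum is an average of scores that puts mass at most $2\rho$ on $S$. By (2), $\mathbb E_t\Delta U\ge-C\rho_t$.

Thus $U_t+C\sum_{s<t}\rho_s$ is a martingale with bounded increments plus a nondecreasing process. On the event that $U_t$ is bounded above, the martingale converges by (4) and (F1). The nondecreasing part is then bounded, so $U_t$ converges.

However, once $\rho_t<1$, the heaviest member $j$ of $L$ is best, and $w_L^j\ge1/N$. With conditional probability at least $c$, both $a$ and $j$ are awake, $j$ is right and $a$ is wrong. In that case (5) is at least $\ln\big(1+\frac{1-2\varepsilon}{N\varepsilon}\big)$. By (F2) this happens infinitely often, so $U_t$ does not converge. Hence $\limsup_tU_t=\infty$, that is, $\liminf_tp^a_t=0$. ∎

With exactly two best experts, (a) and (b) show that each of their weights has limit inferior 0 and limit superior 1.

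The switches also become rare, as remarked in [1]. A change of lead between $i,j\in B$ requires $r^{ij}$ to lie in a fixed compact subset of $(0,\infty)$. By Lemma 1, this closed condition has probability zero under every stationary law. Limit points of the time-averaged laws are stationary, so the expected fraction of rounds with such a change tends to zero.

## V. RETURN OF EVERY BEST EXPERT

With three or more best experts, Theorem 1 leaves open whether each one takes part in the alternation. We now show that each does. Assume the hypotheses of Theorem 1(b), label an arbitrary best expert 1, and fix $\eta\in(0,1)$. Constants may now depend on $\eta$.

Call an awake set *possible* if it has positive probability. In the *main case*, sets of some size $s$ with $2\le s<N$ are possible, and we use the functions

$$
U_H=\ln p(H^c)-2\sum_{j\in H}\ln p^j,\qquad \emptyset\ne H\subseteq B\setminus\{1\}.
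$$

In the *remaining case*, weights move only when everyone is awake. There we use only singletons $H=\{j\}\subseteq B\setminus\{1\}$, and set $U_H=\ln(p^1/p^j)$ instead. In both cases $\rho$ and the increments $\Delta U_H$ extend continuously to $\mathcal X$, and so are bounded.

**Lemma 3.** *For every $r\in\mathcal X$ and every possible $A$, we have $\mathbb E[\Delta U_H\mid r,A]\ge-C\rho$.*

*Proof.* In the remaining case the mean is zero. In the main case let $h=|A\cap H|$. If $h=0$, then $\Delta U_H=0$. Otherwise

$$
\Delta U_H=\ln\sum_{j\notin H}w_{H^c}^j\,\hat qd^j+(2h-1)\ln\hat q-2\sum_{j\in A\cap H}\ln q^j. \tag{6}
$$

As in (5), each of the first two logarithms has mean at least $m^*-C\rho$. Each $\ln q^j$ in the last sum has mean $m^*$. ∎

For $0<\theta\le1$, define

$$
z_H=e^{-\theta U_H},\qquad \Psi=\sum_Hz_H,\qquad D=\sum_Hz_H\,\Delta U_H.
$$

The next lemma says that $\Psi$ keeps fluctuating until it is large or expert 1 dominates.

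**Lemma 4.** *There is $c>0$, independent of $\theta$, such that $\mathbb E[D^2\mid p]+\rho\ge c$ whenever $\Psi\le2^N$ and $p^1\le1-\eta$.*

*Proof.* We may assume $\rho<1$. Then the heaviest expert $a\ne1$ is best, and $p^a\ge\eta/N$.

In the remaining case, $z_{\{a\}}\ge\eta/N$. With probability at least $c$, everyone is awake, 1 is right and $a$ is wrong. Then every $\Delta U_H$ is nonnegative and $D\ge(\eta/N)\ln\frac{1-\varepsilon}{\varepsilon}$, which suffices.

In the main case, let $J=\{a\}\cup\{j:p^j>p^1\}\subseteq B\setminus\{1\}$, so that $w_{J^c}^1\ge1/N$. List $J$ by decreasing weight as $j_1=a,j_2,\dots$. For $1\le k<|J|$, expert $j_{k+1}$ is heaviest outside $H=\{j_1,\dots,j_k\}$, so $z_H\le2^N$ gives

$$
(p^{j_{k+1}})^\theta\ge\frac{(p^{j_1}\cdots p^{j_k})^{2\theta}}{N2^N}.
$$

Since $(p^a)^\theta\ge\eta/N$, induction yields $z_J\ge\prod_{j\in J}(p^j)^{2\theta}\ge c$, uniformly in $\theta$.

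Suppose the lemma fails. Pass to a limit along which $a$ and $J$ are fixed. We obtain a state in $\mathcal X$ and coefficients $z_H\in[0,2^N]$ with

$$
\rho=0,\qquad w_E^a>0,\qquad z_Jw_{J^c}^1>0,\qquad D=0\ \text{ almost surely.}
$$

Fix a set $A\ni a$ of size $s$. By Lemma 3, every $\Delta U_H$ has nonnegative mean given $A$, so $\Delta U_J$ has mean zero. By (6), this forces $\mathbb E\ln\hat q=m^*$, which is equality in (2) for $v=w_A$. The support of $w_A$ contains $a$ and lies in $B$, which has no twins. Hence $\hat q=q^a$.

Concavity of the logarithm now gives

$$
0=D\ \ge\ \sum_j\alpha_j\ln d^j=\sum_{j\in A\setminus\{a\}}\alpha_j\ln\frac{q^j}{q^a},
\qquad
\alpha_j=\sum_{H\not\ni j}z_Hw_{H^c}^j-2\sum_{H\ni j}z_H.
$$

The $\alpha_j$ do not depend on $A$, they vanish on $S$, and $\alpha_1>0$. The sum over $A\setminus\{a\}$ is nonpositive and has mean zero, so it vanishes almost surely.

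Letting $A$ vary, we see that any $s-1$ of the $N-1$ variables $\alpha_j\ln(q^j/q^a)$, $j\ne a$, sum to zero. Since $1\le s-1<N-1$, exchanging one variable for another shows that they are all equal, and hence all zero. Thus 1 and $a$ are twins, a contradiction. ∎

**Theorem 2.** *If there are several best experts, no two of them twins, then almost surely $\limsup_tp_t^i=1$ for every $i\in B$.*

*Proof.* Let $\tau$ be the first time that $p_t^1>1-\eta$ or $\Psi_t>2^N$. Before $\tau$, the variable $D$ is uniformly bounded and $\Delta\Psi\le-\theta D+C\theta^2$. For fixed $K>0$, Taylor expansion gives

$$
e^{-K\Delta\Psi}\ge1+K\theta D+\big(\tfrac12K^2D^2-CK\big)\theta^2-O_K(\theta^3).
$$

Choose $K$ with $\frac12K^2c-CK\ge2$, where $c$ comes from Lemma 4. By Lemmas 3 and 4, for all small $\theta$ and on $\{t<\tau\}$,

$$
\mathbb E_te^{-K\Delta\Psi}\ge1+\theta^2-C\theta\rho_t.
$$

Put $G_t=e^{-K\Psi_t}$ and $b=e^{-K2^N}$, so that $b\le G_t\le1$ before $\tau$. Summing over rounds,

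$$
1\ge\mathbb EG_{t\wedge\tau}\ge G_0+b\theta^2\,\mathbb E(t\wedge\tau)-C\theta\,\mathbb E\sum_u\rho_u.
$$

By (4), $\tau$ is almost surely finite. At time $\tau$, either $p^1_\tau>1-\eta$ or $G_\tau<b$. Therefore

$$
\mathbb P(p_t^1>1-\eta\text{ for some }t)\ \ge\ G_0-b-C\theta\,\mathbb E\sum_u\rho_u.
$$

Let $\theta\to0$. Then $\Psi_0$ tends to its number of terms, which is at most $2^N-1$. The probability on the left is therefore at least $\gamma=b(e^K-1)>0$, whatever the initial weights.

By the Markov property, the event $V_n=\{p_u^1>1-\eta\text{ for some }u\ge n\}$ satisfies $\mathbb P(V_n\mid\mathcal F_t)\ge\gamma$ for all $t\ge n$. By (F3), $V_n$ has probability one. Since $n$ and $\eta$ are arbitrary, $\limsup_tp_t^1=1$. ∎

## VI. CONCLUSION

The convergence theorem of [1] follows from one observation: in a stationary regime, only twins can have comparable weights. The weighted average then reduces to the score of a single expert, and the sign of the drift can be read off. Once the inferior weights are summable, the log odds against a best expert form a submartingale up to a summable error, and this forces the lead to change forever. A barrier argument shows further that every best expert returns to nearly full weight.
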